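# Lipschitz Velocity Fields and Agnostic Distribution Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution learning on $\mathbb R^d$ when the flow matching velocity of the target is merely close, in mean square, to some Lipschitz vector field. Apart from a tail bound on the norm, nothing is assumed about the target. Suppose that an $L$-Lipschitz field has excess flow matching risk at most $\eta^2d$. For fixed $L$ and $\varepsilon>0$, we construct a generator with Wasserstein-2 error at most $(18e^{6L}\eta+\varepsilon)\sqrt d$, using a number of observations and operations polynomial in $d$. The comparison is with all Lipschitz fields, with no restriction to a parametric family. Conversely, for large $L$ and $\eta\le e^{-L}$, every estimator based on $e^{o(d)}$ observations has worst-case error at least $e^{L/400}\eta\sqrt d$. Polynomial time therefore attains the best guarantee available at subexponential sample sizes, up to the constant multiplying $L$. The generator is trained by a sequence of convex regressions that recover the Gaussian noise driving the interpolation. Consequences include polynomial-time learning under Wasserstein misspecification and a polynomial-time counterpart of Bayes-optimal Lipschitz denoisers.

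## 1. Introduction

A generative model turns independent observations of an unknown law $p$ on $\mathbb R^d$ into a procedure that produces fresh draws. Flow matching does this by regression (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023). It joins a Gaussian variable $Z$ to an observation $Y$ by a line segment and fits a vector field $v$ to the slope $Y-Z$ under a squared loss $\mathcal L$. Gaussian noise is then transported along the fitted field. The population minimizer $v^*$ transports the Gaussian law exactly to $p$.

Much of the statistical theory rests on one inequality. If $v$ is $L$-Lipschitz in space and generates the law $p^v$, then
$$
W_2(p^v,p)\le e^{L}\{\mathcal L(v)-\mathcal L(v^*)\}^{1/2}.\tag{1.1}
$$
Some regularity of $v$ is needed, since a small regression error alone does not imply accurate sampling (Zhou, 2026). Gao, Huang, Jiao and Zheng (2024) develop (1.1) into a complete guarantee. They introduce Gaussian-channel regularity, GCR$(r)$, and show that it makes $v^*$ Lipschitz. They then obtain the rate $n^{-r/(d+2r)}$, up to logarithms, by minimizing the empirical loss over a finite sieve of Lipschitz networks.

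Three features limit this result when $d$ is large. The rate is informative only for $n$ exponential in $d$. No efficient method is given for searching the sieve or testing its Lipschitz constraints. Finally, GCR restricts every Gaussian-channel posterior, including those at observations that almost never occur.

We ask whether (1.1) is by itself a learning guarantee: if some Lipschitz field has small excess risk, can $p$ be learned efficiently? We measure error on the scale $\sqrt d$, so that $W_2\le\varepsilon\sqrt d$ means root mean square error $\varepsilon$ per coordinate.

There are two obstacles. Minimizing the empirical loss over all Lipschitz fields is not useful, because polynomially many points in high dimension are typically far apart and can be interpolated. Polynomials can be fitted efficiently, but they are not Lipschitz, and under an arbitrary law they need not approximate Lipschitz functions.

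Our approach changes the predictor in the regression. For every target, the interpolation can be realized as a diffusion driven by Gaussian innovations. We estimate these innovations step by step and regress on polynomials of the estimates. The first-order conditions of the regression force the estimates to have nearly Gaussian moments, even when they are inaccurate. This makes Gaussian approximation theory applicable to an arbitrary target.

The paper makes three contributions.

- *An oracle inequality in polynomial time.* With $d^{C}$ observations and operations, we construct a law $\widehat p$ satisfying
$$
W_2(\widehat p,p)\le 18e^{6L}\inf_{\operatorname{Lip}_x(v)\le L}\{\mathcal L(v)-\mathcal L(v^*)\}^{1/2}+\varepsilon\sqrt d
$$
with high probability (Theorem 3.1). The target need not have a density, be log-concave, or satisfy a functional inequality.

- *Learning under misspecification and beyond Lipschitz velocities.* The bound covers every target that is close in $W_2$ to a GCR law or to a law with bounded tilted covariances. It also covers velocities whose Lipschitz approximation errors satisfy an Osgood condition (Section 4).

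- *Sharpness.* The factor $e^{\Theta(L)}$ is necessary for every estimator that uses subexponentially many observations, whatever its running time (Theorem 6.1).

Our estimator outputs a polynomial generator rather than a Lipschitz velocity. The exponent $C$ depends on $L$, $\varepsilon$ and the tail constant, and we have not optimized it.

Section 2 sets up the benchmark and the estimator, and Section 3 states the guarantee. Section 4 gives sufficient conditions for a small benchmark. Sections 5 and 6 prove the upper and lower bounds. Section 7 compares the results with earlier work.

## 2. Model and Lipschitz benchmark

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. For a polynomial map $f$, $\|f\|_c$ is the Euclidean norm of its coefficients. Throughout, $d\ge2$.

**Assumption 1 (Normalization).** For a fixed $M\ge1$, the target $Y\sim p$ satisfies $\mathbb E\exp\{|Y|/(M\sqrt d)\}\le2$.

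Every law on $[-1,1]^d$ satisfies this with $M=2$. The assumption implies $\mathbb E|Y|^2\le2M^2d$.

### 2.1. The interpolation and the benchmark

Let $Z\sim N(0,I_d)$ be independent of $Y$, and let $p_t$ be the law of $X_t=(1-t)Z+tY$. Put
$$
v^*(t,x)=\mathbb E[Y-Z\mid X_t=x],\qquad
\mathcal L(v)=\int_0^1\mathbb E|v(t,X_t)-(Y-Z)|^2\,dt .
$$
For a Borel field $v$, define
$$
L_v(t)=\operatorname{Lip}(v(t,\cdot)),\qquad
\Lambda_v(s,t)=\int_s^tL_v(u)\,du,\qquad
\eta_v(t)=\|v(t,\cdot)-v^*(t,\cdot)\|_{L^2(p_t)} .
$$
Thus $\mathcal L(v)-\mathcal L(v^*)=\int_0^1\eta_v^2$. Let $\mathcal V_L$ consist of all fields with $L_v(t)\le L$ for every $t$. No regularity in time is required. Our two benchmarks are
$$
a_L(p)=\inf_{v\in\mathcal V_L}\Big\{\frac{\mathcal L(v)-\mathcal L(v^*)}{d}\Big\}^{1/2},\qquad
\mathcal E_L(p)=\inf_{v\in\mathcal V_L}\int_0^1e^{6\Lambda_v(t,1)}\eta_v(t)\,dt .
$$
With $6$ replaced by $1$, the last integral is the Gronwall bound behind (1.1). By Cauchy–Schwarz, $\mathcal E_L(p)\le e^{6L}a_L(p)\sqrt d$.

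### 2.2. The observation path and its innovations

Let $B$ be a standard Brownian motion independent of $Y$. Set $\lambda_t=t^2/(1-t)^2$ and $Z_t=\lambda_t^{-1/2}B_{\lambda_t}$. From now on $X_t=(1-t)Z_t+tY$, which leaves all fixed-time laws unchanged. The process
$$
S_t=tX_t=(1-t)^2(\lambda_tY+B_{\lambda_t})
$$
runs from $S_0=0$ to $S_1=Y$. The product rule gives
$$
dS_t=R_t\,dt+\sigma_t\,d\widetilde B_t,\qquad R_t=2t(Y-Z_t),\qquad \sigma_t^2=2t(1-t),
$$
where $\widetilde B$ is a standard Brownian motion. The drift $R_t$ is a multiple of the flow matching response, and $\mathbb E|R_t|^2\le V_0:=12M^2d$.

Let $B'$ be a further independent Brownian motion, and let $\mathcal F_t$ be generated by $S$ and $B'$ up to time $t$. The likelihood of $Y$ given this path depends only on $X_t$, and $R_t$ is a function of $(X_t,Y)$. Hence
$$
b_t:=\mathbb E[R_t\mid\mathcal F_t]=2t\,v^*(t,X_t).
$$
By the innovations theorem (Fujisaki, Kallianpur and Kunita, 1972),
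$$
N_t=S_t-\int_0^tb_u\,du \tag{2.1}
$$
is a continuous $\mathcal F_t$-martingale with quadratic covariation $(\int_0^t\sigma_u^2\,du)I_d$. It is orthogonal to $B'$. In particular, $N$ is Gaussian whatever the target.

### 2.3. The estimator

Fix integers $J,k,K$, numbers $\kappa,\rho\in(0,1)$, and a step $h\le\kappa/2$ such that $1/h$ is a multiple of $J$. Divide $[0,1)$ into the intervals $I_j=[(j-1)/J,j/J)$. Write points of $\mathbb R^{Jd}$ in blocks as $x=(x^1,\dots,x^J)$. For $t\in I_j$, let $\iota_t$ embed $\mathbb R^d$ as block $j$. The increments of $N$ over these intervals have the law
$$
\mu_J=\bigotimes_{j=1}^JN(0,c_jI_d),\qquad c_j=\int_{I_j}\sigma_t^2\,dt,\qquad\sum_jc_j=\frac13 .
$$

*The filter.* At each grid time $s\in\{0,h,\dots,1-h\}$ we choose a polynomial field $P_s:\mathbb R^{Jd}\to\mathbb R^d$ and a matrix polynomial $A_s=\sum_if_if_i^\top$. The fields $P_s$ and $f_i$ have degree at most $K$. Starting from $\xi_0=0$, set
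$$
\chi_s=\mathbf 1\{\kappa\le s\le1-\kappa,\ |\xi_s|^2\le d/\kappa\},\qquad
\Gamma_s=\chi_s\{I_d+A_s(\xi_s)\}^{-1},
$$
and, for $s\le t\le s+h$,
$$
\xi_t=\xi_s+\iota_s\Big[\Gamma_s\{S_t-S_s-(t-s)P_s(\xi_s)\}+(I_d-\Gamma_s^2)^{1/2}\int_s^t\sigma_u\,dB'_u\Big].\tag{2.2}
$$
The filter subtracts the predicted drift, damps unreliable directions, and restores the lost variance with fresh noise. Its grid values can be simulated from one observation $Y$.

*Training.* Let $\Theta$ be the coefficient vector of $P$. Let $\Omega\succeq0$ be the sum of the outer products of the coefficient vectors of the $f_i$, so that $A$ is linear in $\Omega$. Given the fits before time $s$, put $r=R_s-P(\xi_s)$ and
$$
Q_s(\Theta,\Omega)=\mathbb E\Big[\chi_s\big\{r^\top(I_d+A(\xi_s))^{-1}r+\kappa^{-1}\operatorname{tr}A(\xi_s)\big\}\Big]+\rho\,(|\Theta|^2+\|\Omega\|_F^2).\tag{2.3}
$$
This objective is jointly convex, because
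$$
r^\top(I_d+A)^{-1}r=\sup_w\{2w^\top r-w^\top(I_d+A)w\}.
$$
We minimize it by projected stochastic gradient descent over
$$
\{\Omega\succeq0,\ |\Theta|^2+\|\Omega\|_F^2\le V_0/\rho\},\tag{2.4}
$$
using a fresh batch of $n_0$ observations at each grid time.

*The generator.* Let $\Psi$ be the vector of Hermite polynomials of degree at most $k$, orthonormal for $\mu_J$. From one more batch, compute
$$
\widehat C=\frac1{n_0}\sum_{i=1}^{n_0}Y_i\,\Psi(\xi_1^{(i)})^\top .
$$
The output $\widehat p$ is the law of $\widehat C\,\Psi(x)$ for $x\sim\mu_J$.

## 3. Polynomial-time learning guarantee

An operation means an arithmetic operation or a Gaussian draw. Symmetric eigendecompositions are counted at cubic cost.

**Theorem 3.1 (Oracle inequality over all Lipschitz fields).** *For all $M\ge1$, $L\ge0$ and $\varepsilon>0$ there is $C=C(M,L,\varepsilon)$ with the following property. For every $d\ge2$ and $\alpha\in(0,1)$, the parameters of Section 2.3 can be chosen, independently of $p$, so that training uses at most $d^C/\alpha$ observations and operations, and each new draw takes at most $d^C$ operations. For every $p$ satisfying Assumption 1, with probability at least $1-\alpha$,*
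$$
W_2(\widehat p,p)\le18\,\mathcal E_L(p)+\varepsilon\sqrt d\le\{18e^{6L}a_L(p)+\varepsilon\}\sqrt d .\tag{3.1}
$$

The comparison field appears only in the proof. It need not have a short description or be efficiently computable. It is compared with $v^*$ only in $L^2(p_t)$, so the behavior of $v^*$ at atypical points plays no role.

The same filter gives a denoiser, since $\mathbb E[Y\mid X_t]=X_t+(1-t)v^*(t,X_t)$.

**Corollary 3.2 (Denoising with an unknown prior).** *Fix $t\in(0,1)$. In the setting of Theorem 3.1, with $C$ also depending on $t$, one can learn a randomized function $\widehat v$, computable in $d^C$ operations, such that with probability at least $1-\alpha$,*
$$
\|\widehat v(X_t)-v^*(t,X_t)\|_2\le\frac5t\inf_{v\in\mathcal V_L}\Big\{\eta_v(t)+6Le^{6L}\int_0^t\eta_v(s)\,ds\Big\}+\varepsilon\sqrt d .
$$

Suppose, for example, that uniformly Lipschitz estimators attain the Bayes risk up to $o(d)$ at a given noise level and at all higher ones. Then the Bayes risk at that level can be approached in polynomial time, using only samples from the prior.

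## 4. Sufficient conditions for a small benchmark

### 4.1. Wasserstein misspecification

**Proposition 4.1.** *Let $p$ satisfy Assumption 1 and let $0<\delta\le1/2$. Suppose that $p'$ has a finite second moment and that its velocity is $L$-Lipschitz for $t\le1-\delta$. Then*
$$
\mathcal E_L(p)\le3e^{6L}\log_2(1/\delta)\,W_2(p,p')+2M\delta\sqrt d .
$$

*Proof.* Let $\eta(t)$ be the $L^2(p_t)$ distance between the velocities of $p$ and $p'$, and put $W=W_2(p,p')$. For $T<1$,
$$
\int_0^T\frac t{1-t}\,\eta(t)^2\,dt=\mathrm{KL}(p_T\,\|\,p'_T)\le\frac{\lambda_T}2W^2 .
$$
The equality is the mismatched estimation identity of Verdú (2010), written in the time variable $t$. The inequality follows from an optimal coupling and joint convexity of relative entropy.

By Cauchy–Schwarz, $\int_{T/2}^T\eta\le\sqrt2\,TW$ for $T\le1/2$, and $\int_{1-2a}^{1-a}\eta\le\sqrt2\,W$ for $a\le1/4$. Summing over dyadic intervals gives $\int_0^{1-\delta}\eta\le3\log_2(1/\delta)W$.

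Take $v$ to be the velocity of $p'$ up to time $1-\delta$ and zero afterwards. On the last interval, $\Lambda_v(t,1)=0$ and $\eta_v(t)\le\|Y-Z\|_2\le2M\sqrt d$. ∎

*Gaussian-channel regularity.* Let $C_{\rm low}$ and $H_2$ be the bounds on the low-precision posterior covariance and on the scaled Hessian in the definition of GCR. The Jacobian formulas in the proof of Theorem 4.1 of Gao et al. (2024) give the Lipschitz constant $L=2+4\max\{C_{\rm low},H_2\}$ on all of $[0,1]$.

Suppose that $p$ lies within $\eta\sqrt d$ of such a law in $W_2$, with $\eta\le1/2$. Taking $\delta=\eta$, we can learn $p$ in polynomial time with error
$$
\{C'\eta\log(1/\eta)+\varepsilon\}\sqrt d,\qquad C'=C'(M,C_{\rm low},H_2).
$$
The higher-order GCR conditions are not used.

*Bounded tilted covariances.* For every target,
$$
D_xv^*(t,x)=\frac{t}{(1-t)^3}\operatorname{Cov}(Y\mid X_t=x)-\frac{I_d}{1-t}.
$$
If all these posterior covariances of $p'$ are at most $HI_d$, Proposition 4.1 applies with $L=H\delta^{-3}+\delta^{-1}$. For each $\varepsilon$ there is then $\eta_0=\eta_0(M,H,\varepsilon)>0$ such that every $p$ within $\eta_0\sqrt d$ of $p'$ is learned to accuracy $\varepsilon\sqrt d$ in polynomial time. Examples of $p'$ are strongly log-concave laws and Ising models whose interaction spectrum lies in an interval of fixed length less than one (Eldan, Koehler and Zeitouni, 2022).

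### 4.2. An Osgood condition

A single Lipschitz constant need not serve for all accuracies.

**Proposition 4.2.** *Let $1\le L_1\le L_2\le\cdots$ satisfy $\sum_j1/L_j=\infty$. For every $\varepsilon>0$ there is $j_1$, independent of $d$ and $p$, such that*
$$
a_{L_j}(p)\le4^{-j}\ \text{ for all }j\le j_1\quad\Longrightarrow\quad\mathcal E_{L_{j_1}}(p)\le\varepsilon\sqrt d .
$$

*Proof.* Choose $j_0$ with $8\cdot4^{-j_0}\le\varepsilon$. Moving backward from time one, lay down consecutive intervals of lengths $(\log2)/(6L_j)$ for $j=j_0,j_0+1,\dots$. They cover $[0,1]$ at some index $j_1$.

On the interval with index $j$, use a field in $\mathcal V_{L_j}$ whose root excess risk is at most $2\cdot4^{-j}\sqrt d$. On that interval $e^{6\Lambda_v(t,1)}\le2^{j-j_0+1}$. Summing over $j$ gives at most $8\cdot4^{-j_0}\sqrt d$. ∎

In particular, a class with $a_L(p)\le C_0e^{-c_0L}$ for all $L$ is learnable in polynomial time at every fixed accuracy, however small $c_0>0$ is.

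## 5. Approximation, calibration, and stability

The proof has three ingredients. We first approximate a Lipschitz map by a polynomial whose Jacobian has few large singular values. We then show that the drift error of the filter cannot concentrate on the corresponding directions. Together these facts give a stability estimate whose constant does not depend on the degree, which allows a Gronwall argument.

### 5.1. Polynomial approximation with Jacobian control

For $F:\mathbb R^{Jd}\to\mathbb R^d$, let $D_jF$ denote its $d\times d$ Jacobian in block $j$.

**Lemma 5.1.** *For $\delta\in(0,1)$ and an integer $q\ge1$, there is $k=k(\delta,q)$ with the following property. If $F$ is $\ell_j$-Lipschitz in block $j$, with every $\ell_j\le\ell$, then some polynomial map $T$ of degree at most $k$ satisfies*
$$
\|T-F\|_{L^2(\mu_J)}\le\delta\ell\sqrt d,\qquad
\int\operatorname{tr}\big[(D_jT^\top D_jT)^q\big]\,d\mu_J\le(2\ell_j^2)^q\,d\quad(1\le j\le J).
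$$

*Proof.* For a function $H$ with values in complex $d\times d$ matrices, define the norms
$$
[H]_a=\Big\{\frac1d\int\operatorname{tr}\big[(H^*H)^{a/2}\big]\,d\mu_J\Big\}^{1/a},\qquad[H]_\infty=\operatorname{ess\,sup}\|H\|_{\rm op}.
$$
They increase with $a$, and $[H]_{2q}\le[H]_2^{1/q}[H]_\infty^{1-1/q}$.

*Step 1: Analytic continuation.* Suppose that $[H]_\infty\le1$. Let $H_i$ be its component of Hermite degree $i$, and set $\mathcal H(z)=\sum_iz^iH_i$. Orthogonality gives $[\mathcal H(z)]_2\le1$ on the unit disc. Mehler's formula gives $[\mathcal H(z)]_\infty\le1$ for real $z\in[-1,1]$.

Put $r=1-\delta^2/4$, and choose $\beta>1$ with $r(\beta+\beta^{-1})<2$. Let $a_i$ be the Chebyshev coefficients of $\mathcal H$ on $[-r,r]$. Their integral formula gives $[a_i]_\infty\le2$. The ellipse with foci $\pm r$ and Bernstein parameter $\beta$ lies in the unit disc, so Bernstein's estimate gives $[a_i]_2\le2\beta^{-i}$ (Trefethen, 2013, Theorem 8.1). Therefore
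$$
[a_i]_{2q}\le2\beta^{-i/q}.
$$
Let $\mathcal O$ be the interior of the ellipse with parameter $\beta^{1/(2q)}$. The $i$th Chebyshev polynomial is bounded there by $\beta^{i/(2q)}$. Hence $\mathcal H$ is holomorphic on $\mathcal O$ in the norm $[\,\cdot\,]_{2q}$, with a bound $C_1(\delta,q)$.

*Step 2: Truncation.* Let $\phi$ map the unit disc conformally onto $\mathcal O$, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ has real coefficients and $z_0=\phi^{-1}(r)$ lies in $(0,1)$.

Evaluate at $z_0$ the Taylor polynomial of $\mathcal H\circ\phi$ of degree $k-1$. By Cauchy's estimates, the result is within $C_1z_0^k/(1-z_0)$ of $\mathcal H(r)$. Since $\phi(0)=0$, it has the form $\sum_{i<k}w_iH_i$, with real weights that do not depend on $H$. For a suitable $k=k(\delta,q)$ we thus have
$$
\Big[\sum_{i<k}w_iH_i-\mathcal H(r)\Big]_{2q}\le\frac\delta3.\tag{5.1}
$$

*Step 3: Integration.* Let $F_i$ be the Hermite components of $F$, and put
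$$
T=F_0+\sum_{i<k}w_iF_{i+1},\qquad F^r=F_0+\sum_{i\ge0}r^iF_{i+1}.
$$
We have $D_j(F_{i+1})=(D_jF)_i$. If $\ell_j=0$, then $D_jT=D_jF^r=0$. Otherwise, apply (5.1) to $H=D_jF/\ell_j$. This gives
$$
[D_jT-D_jF^r]_{2q}\le\delta\ell_j/3,\qquad[D_jF^r]_\infty\le\ell_j .
$$
Hence $[D_jT]_{2q}\le\sqrt2\,\ell_j$, which is the second assertion.

The Gaussian Poincaré inequality gives $\|T-F^r\|_{L^2(\mu_J)}\le\delta\ell\sqrt d/3$. Finally, since $(1-r^i)^2\le i(1-r)$,
$$
\|F-F^r\|_{L^2(\mu_J)}^2\le(1-r)\sum_jc_j\int\|D_jF\|_F^2\,d\mu_J\le\delta^2\ell^2d/4 .
$$
The first assertion follows. ∎

We now fix the parameters that do not depend on $d$. For a number $\delta=\delta(L,\varepsilon)\in(0,1)$ chosen at the end, set
$$
J=\lceil2/\delta^2\rceil,\qquad\kappa=\frac{\delta^2}{68M^2}.
$$
Take an even $q$ with $2^{3-q}\le\kappa\delta^2$, and put $k=k(\delta,q)$ and $K=2qk$.

Below, $C$ depends only on $(M,L,\delta)$, and $\operatorname{poly}(d)$ denotes a quantity bounded by $d^C$. The polynomials of degree at most $2K$ form a space of dimension $\operatorname{poly}(d)$. On this space, the coefficient norm and the $L^2(\mu_J)$ norm agree up to factors $\operatorname{poly}(d)$.

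### 5.2. Calibration of the fitted filter

Condition on the fitted coefficients and run the filter on a fresh path. For $t\in[s,s+h)$, define its drift error by
$$
\Delta_t=\Gamma_s\{b_t-P_s(\xi_s)\},\qquad e(t)=\|\Delta_t\|_2 .
$$

**Proposition 5.2 (Calibration).** *Let $0<\tau\le\kappa$. One can choose $\rho^{-1}$, $h^{-1}$ and $\alpha n_0$ at most $(d/\tau)^C$ so that the following holds with probability at least $1-\alpha/2$. For every grid time $s$, every $t\in[s,s+h)$, and every polynomial field $f$ of degree at most $K$,*
$$
|\mathbb E\langle\Delta_t,f(\xi_t)\rangle|\le\tau\|f\|_c,\tag{5.2}
$$
$$
\mathbb E\langle\Delta_t,f(\xi_t)\rangle^2\le\kappa^{-1}\mathbb E|f(\xi_t)|^2+\tau\|f\|_c^2,\tag{5.3}
$$
$$
\mathbb E|\Delta_t|^2\le\mathbb E\langle\Delta_t,b_t\rangle+\tau,\tag{5.4}
$$
$$
\mathbb E[\chi_s\operatorname{tr}(I_d-\Gamma_s)]\le\kappa V_0+\tau.\tag{5.5}
$$

*Proof.* *Step 1: The population minimizer.* Fix the fits before time $s$, and let $(\Theta,\Omega)$ minimize (2.3) subject only to $\Omega\succeq0$. Since $Q_s(0,0)\le V_0$, the minimizer lies in the set (2.4) and satisfies
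$$
\mathbb E[\chi_s\operatorname{tr}A(\xi_s)]\le\kappa V_0 .\tag{5.6}
$$
Put $w=\Gamma_s\{R_s-P(\xi_s)\}$, and let $c$ be the coefficient vector of $f$. Differentiating in $\Theta$ gives $\mathbb E\langle w,f(\xi_s)\rangle=\rho\langle\Theta,c\rangle$. Therefore
$$
|\mathbb E\langle w,f(\xi_s)\rangle|\le\sqrt{\rho V_0}\,\|f\|_c,\qquad\mathbb E\langle w,P(\xi_s)\rangle\ge0.\tag{5.7}
$$
The derivative in the feasible direction $cc^\top$ of $\Omega$ is nonnegative. This says that
$$
\mathbb E\langle w,f(\xi_s)\rangle^2\le\kappa^{-1}\mathbb E[\chi_s|f(\xi_s)|^2]+2\sqrt{\rho V_0}\,\|f\|_c^2 .\tag{5.8}
$$
Choose $\rho=\tau^2/(16V_0)$.

*Step 2: Estimation.* Write $\Pi$ for any quantity bounded by $(d/\rho)^C$. Such a quantity does not depend on $h$. On $\{\chi_s=1\}$, all monomials of $\xi_s$ of degree at most $2K$ are bounded by $\Pi$. The same holds for $P(\xi_s)$ and $A(\xi_s)$, uniformly over (2.4). The single-observation gradient of (2.3) therefore has norm at most $\Pi(1+|R_s|^2)$, and its second moment is at most $\Pi$.

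For a $\mu$-strongly convex objective whose stochastic gradients have second moment at most $G^2$, projected stochastic gradient descent with steps $1/(\mu i)$ has mean squared parameter error at most $4G^2/(\mu^2n_0)$ (Rakhlin, Shamir and Sridharan, 2012, Lemma 1). Here $\mu=2\rho$.

Take $n_0=\Pi/(\alpha h^2)$ with $\Pi$ sufficiently large. Apply Markov's inequality conditionally at each step and take a union bound. With probability at least $1-\alpha/2$, every fit is within $\sqrt h$ of its population minimizer.

*Step 3: Perturbation.* On $\{\chi_s=0\}$ we have $\Delta_t=0$. Suppose that $\chi_s=1$. Then $Z_t-Z_s$ has covariance
$$
\frac{2(t-s)}{t(1-s)}I_d\preceq\frac{2h}{\kappa^2}I_d .
$$
Together with Assumption 1 and (2.2), this shows that $\chi_s(R_t-R_s)$ and $\chi_s(\xi_t-\xi_s)$ have $L^a$ norm at most $\Pi\sqrt h$ for each fixed $a$. Moreover, $w$ is Lipschitz in $(\Theta,\Omega)$ with constant $\Pi(1+|R_s|)$.

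In (5.6)–(5.8), replace the minimizer by the fit, $f(\xi_s)$ by $f(\xi_t)$, and $w$ by
$$
w_t=\Gamma_s\{R_t-P_s(\xi_s)\}.
$$
By Hölder's inequality, each expectation changes by at most $\Pi\sqrt h\,\|f\|_c^i$, where $i\in\{0,1,2\}$ is its degree in $f$. Choose $h$ so that these changes total at most $\tau\|f\|_c^i/2$ in each inequality.

Now $\Delta_t=\mathbb E[w_t\mid\mathcal F_t]$. Thus the first part of (5.7) gives (5.2), and (5.8) with conditional Jensen gives (5.3). Since $\Gamma_s^2\preceq\Gamma_s$,
$$
|\Delta_t|^2\le\langle\Delta_t,b_t-P_s(\xi_s)\rangle ,
$$
so the second part of (5.7) gives (5.4). Finally, $I_d-(I_d+A)^{-1}\preceq A$, so (5.6) gives (5.5). ∎

For the rest of this section we work on this event. We take $\tau=d^{-C}$ small enough to absorb the factors $\operatorname{poly}(d)$ that appear below.

### 5.3. Stability with a constant independent of the degree

For $t\in[s,s+h)$, define
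$$
dN'_t=\Gamma_s\,dN_t+(I_d-\Gamma_s^2)^{1/2}\sigma_t\,dB'_t,\qquad N'_0=0,\qquad\zeta_t=\int_0^t\iota_u\,dN'_u .
$$
The martingale $N'$ has the same deterministic quadratic covariation as $N$. By Lévy's theorem, $\zeta_1\sim\mu_J$, and $\zeta_1-\zeta_t$ is independent of $\mathcal F_t$.

Equations (2.1) and (2.2) give $\xi_t=\zeta_t+\int_0^t\iota_u\Delta_u\,du$. The hybrid path
$$
\widetilde\xi_t=\xi_t+(\zeta_1-\zeta_t)=\zeta_1+\int_0^t\iota_u\Delta_u\,du\tag{5.9}
$$
is therefore absolutely continuous and runs from $\zeta_1$ to $\xi_1$. Write $[t]=\lfloor Jt\rfloor/J$.

**Lemma 5.3 (Gaussian moments).** *For every polynomial $g$ of degree at most $K$ and every $t\in[0,1]$,*
$$
\Big|\mathbb Eg(\widetilde\xi_t)-\int g\,d\mu_J\Big|\le\tau\operatorname{poly}(d)\,\|g\|_c .\tag{5.10}
$$
*Moreover,*
$$
\|N_t-N'_{[t]}\|_2\le\delta\sqrt d.\tag{5.11}
$$

*Proof.* The polynomial $g_t(x)=\mathbb Eg(x+\zeta_1-\zeta_t)$ solves the backward heat equation for $\zeta$. It satisfies $\|\nabla g_t\|_c\le\operatorname{poly}(d)\|g\|_c$. All moments of $\xi$ are finite, so Itô's formula gives
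$$
\mathbb Eg_t(\xi_t)-g_0(0)=\int_0^t\mathbb E\langle\Delta_u,\iota_u^\top\nabla g_u(\xi_u)\rangle\,du .
$$
Now (5.2) proves (5.10).

Taking $g(x)=|x|^2$ gives $\mathbb E|\xi_s|^2\le\mathbb E|\widetilde\xi_s|^2\le d$. Hence $\mathbb P(|\xi_s|^2>d/\kappa)\le\kappa$. The times whose grid point lies outside $[\kappa,1-\kappa]$ have measure at most $3\kappa$. Write $s(u)$ for the grid point of $u$. Since $\sigma_u^2\le1/2$, the Itô isometry and (5.5) give
$$
\begin{aligned}
\|N_t-N'_t\|_2^2&=\int_0^t2\sigma_u^2\,\mathbb E\operatorname{tr}(I_d-\Gamma_{s(u)})\,du\\
&\le4\kappa d+\kappa V_0+\tau\le17M^2\kappa d=\delta^2d/4 .
\end{aligned}
$$
Also $\|N'_t-N'_{[t]}\|_2^2\le d/(2J)\le\delta^2d/4$. This proves (5.11). ∎

Estimate (5.10) holds even when the drift error is large. It is the key to the next lemma.

**Lemma 5.4 (Transfer).** *Put $\ell=(2L+1)e^{2L}$. Let $F$ be $\ell_j$-Lipschitz in block $j$, with $\ell_j\le\ell$, and let $V$ be a random vector with $\mathbb E|V|^2\le V_0$. There is a polynomial map $T$ of degree at most $k$, with $\|T\|_c\le\operatorname{poly}(d)$, that does not depend on the blocks with $\ell_j=0$ and satisfies*
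$$
\|V-T(\zeta_1)\|_2\le\|V-F(\zeta_1)\|_2+\delta\ell\sqrt d,\tag{5.12}
$$
$$
\|T(\xi_1)-T(\zeta_1)\|_2\le2\sum_{j=1}^J\ell_j\int_{I_j}e(t)\,dt+\delta\ell\sqrt d.\tag{5.13}
$$

*Proof.* Take $T$ from Lemma 5.1 and add a constant so that $\mathbb ET(\zeta_1)=\mathbb EV$. This can only decrease $\|V-T(\zeta_1)\|_2$, so (5.12) holds. The Poincaré inequality bounds $\|T\|_{L^2(\mu_J)}$, and hence $\|T\|_c$, by $\operatorname{poly}(d)$.

Fix $t\in I_j$ with $\ell_j>0$. Put $H=D_jT/\ell_j$, and let $f_1,\dots,f_d$ be the rows of $(H^\top H)^{q/2}$. They are polynomial fields of degree at most $qk$, and
$$
\sum_i\int|f_i|^2\,d\mu_J\le2^qd .
$$
The scalar inequality $y\le4+4^{1-q}y^q$, valid for $y\ge0$, gives
$$
|H(x)\Delta_t|^2\le4|\Delta_t|^2+4^{1-q}\sum_i\langle f_i(x),\Delta_t\rangle^2\qquad\text{for every }x .
$$
Set $x=\widetilde\xi_t$. The increment $\zeta_1-\zeta_t$ is independent of $(\xi_t,\Delta_t)$. Condition on it and apply (5.3) to the translated fields $f_i(\,\cdot+\zeta_1-\zeta_t)$, whose squared coefficient norms have expectation at most $\operatorname{poly}(d)$. Then apply (5.10) to $g=\sum_i|f_i|^2$, which has degree at most $K$. The result is
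$$
\begin{aligned}
\mathbb E|H(\widetilde\xi_t)\Delta_t|^2&\le4e(t)^2+4^{1-q}\kappa^{-1}2^qd+\tau\operatorname{poly}(d)\\
&\le4e(t)^2+\delta^2d .
\end{aligned}
$$
By (5.9),
$$
T(\xi_1)-T(\zeta_1)=\sum_j\int_{I_j}D_jT(\widetilde\xi_t)\,\Delta_t\,dt .
$$
Minkowski's inequality now gives (5.13). ∎

### 5.4. Proof of the learning guarantee

*Proof of Theorem 3.1.* Fix $v\in\mathcal V_L$ with $\int_0^1\eta_v<\infty$, and abbreviate $\eta=\eta_v$ and $\Lambda=\Lambda_v$. Constants $C_L$ depend only on $L$.

*Step 1: A Lipschitz generator.* The function $t\mapsto|v(t,0)|$ is integrable. For each $x\in\mathbb R^{Jd}$, the equations
$$
G_t(x)=\int_0^tF_u(x)\,du+\sum_{j\le Jt}x^j,\qquad F_t(x)=2t\,v(t,G_t(x)/t)
$$
therefore have a unique solution.

The map $z\mapsto2t\,v(t,z/t)$ is $2L_v(t)$-Lipschitz. By Gronwall's inequality, for $j\le Jt$ the maps $G_t$ and $F_t$ are Lipschitz in block $j$ with respective constants
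$$
e^{2\Lambda(j/J,t)}\qquad\text{and}\qquad2L_v(t)\,e^{2\Lambda(j/J,t)} .\tag{5.14}
$$
They do not depend on the other blocks.

Since $S_t=tX_t$,
$$
\|b_t-F_t(\zeta_1)\|_2\le2\eta(t)+2L_v(t)\|S_t-G_t(\zeta_1)\|_2 .\tag{5.15}
$$
By (2.1),
$$
S_t-G_t(\zeta_1)=\int_0^t\{b_u-F_u(\zeta_1)\}\,du+N_t-N'_{[t]} .
$$
Hence (5.11), (5.15) and Gronwall's inequality yield
$$
\|S_t-G_t(\zeta_1)\|_2\le2\int_0^te^{2\Lambda(u,t)}\eta(u)\,du+e^{2L}\delta\sqrt d .\tag{5.16}
$$

*Step 2: The drift error.* Define
$$
U(t)=\int_0^te^{2\Lambda(u,t)}\{\eta(u)+e(u)\}\,du .
$$
Apply Lemma 5.4 with $F=F_t$ and $V=b_t$, and call the resulting polynomial $T_t$. It depends only on blocks completed by time $t$, so $T_t(\xi_t)=T_t(\xi_1)$. Combining (5.12)–(5.16) gives
$$
\|b_t-T_t(\xi_t)\|_2\le2\eta(t)+4L_v(t)U(t)+C_L\delta\sqrt d .\tag{5.17}
$$
On the other hand, (5.2) and (5.4) give
$$
\begin{aligned}
e(t)^2&\le\mathbb E\langle\Delta_t,b_t-T_t(\xi_t)\rangle+\tau\operatorname{poly}(d)\\
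&\le e(t)\,\|b_t-T_t(\xi_t)\|_2+\delta^2 .
\end{aligned}
$$
Thus $e(t)$ is also bounded by the right side of (5.17), after enlarging $C_L$.

*Step 3: Propagation in time.* For almost every $t$,
$$
U'=2L_vU+\eta+e\le6L_vU+3\eta+C_L\delta\sqrt d .
$$
Consequently,
$$
U(t)\le3\int_0^te^{6\Lambda(u,t)}\eta(u)\,du+C_L\delta\sqrt d .\tag{5.18}
$$

*Step 4: The final regression.* Apply Lemma 5.4 with $F=G_1$ and $V=Y=S_1$. By (5.14) and (5.16), the resulting polynomial $T=C_T\Psi$ satisfies
$$
\max\{\|Y-T(\zeta_1)\|_2,\ \|Y-T(\xi_1)\|_2\}\le2U(1)+C_L\delta\sqrt d .\tag{5.19}
$$
Let $\mathcal G=\mathbb E[\Psi(\xi_1)\Psi(\xi_1)^\top]$. By (5.10), $\|\mathcal G-I\|_{\rm op}\le\tau\operatorname{poly}(d)\le1$. We have
$$
\mathbb E[Y\Psi(\xi_1)^\top]-C_T=\mathbb E[\{Y-T(\xi_1)\}\Psi(\xi_1)^\top]+C_T(\mathcal G-I).
$$
By Cauchy–Schwarz, the first term on the right has Frobenius norm at most $\|\mathcal G\|_{\rm op}^{1/2}\|Y-T(\xi_1)\|_2$. The second has norm at most $\delta$.

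Since $4k\le K$, Assumption 1 and (5.10) give $\mathbb E[|Y|^2|\Psi(\xi_1)|^2]\le\operatorname{poly}(d)$. After enlarging $n_0$ by a polynomial factor, $\widehat C$ is within $\delta$ of its mean with probability at least $1-\alpha/2$. This event does not depend on $v$. On it,
$$
\|\widehat C-C_T\|_F\le2\|Y-T(\xi_1)\|_2+2\delta .\tag{5.20}
$$

The pair $(\widehat C\Psi(\zeta_1),Y)$ is a coupling of $\widehat p$ and $p$. By orthonormality of $\Psi$ and (5.18)–(5.20),
$$
\begin{aligned}
W_2(\widehat p,p)&\le\|\widehat C-C_T\|_F+\|T(\zeta_1)-Y\|_2\\
&\le6U(1)+C_L\delta\sqrt d\\
&\le18\int_0^1e^{6\Lambda(t,1)}\eta(t)\,dt+C_L\delta\sqrt d .
\end{aligned}
$$
Choose $\delta$ with $C_L\delta\le\varepsilon$ and take the infimum over $v$. This proves (3.1).

*Step 5: Cost.* There are $1+1/h$ batches of size $n_0\le\operatorname{poly}(d)/\alpha$. Each observation passes through at most $1/h\le\operatorname{poly}(d)$ filter steps and one gradient step. All these steps act on matrices of size $\operatorname{poly}(d)$. Projection onto (2.4) consists of an eigenvalue truncation followed by a rescaling. ∎

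*Proof of Corollary 3.2.* Let $\Psi_t$ be the part of $\Psi$ that involves only blocks completed by time $t$. Let $\widehat C_t$ be the batch average of $R_t\Psi_t(\xi_t)^\top$, whose mean is $\mathbb E[b_t\Psi_t(\xi_t)^\top]$. Repeating the proof of (5.20) with $(b_t,T_t)$ in place of $(Y,T)$, and using $\|\mathcal G\|_{\rm op}\le2$, gives
$$
\|\widehat C_t\Psi_t(\xi_t)-b_t\|_2\le5\|b_t-T_t(\xi_t)\|_2+4\delta .
$$
Divide by $2t$ and apply (5.17) and (5.18).

Given $X_t$, the earlier values of $\lambda Y+B_\lambda$ form a Brownian bridge that is independent of $Y$. The path, and hence $\xi_t$, can therefore be simulated from $X_t$ alone. ∎

## 6. Minimax lower bound

Let $\mathcal P_d(L,\eta)$ be the set of laws on $\mathbb R^d$ that satisfy Assumption 1 with $M=2$ and have $a_L(p)\le\eta$. Define
$$
\mathcal R_{n,d}(L,\eta)=\inf_{\widehat p}\ \sup_{p\in\mathcal P_d(L,\eta)}\frac{\mathbb E\,W_2(\widehat p,p)}{\sqrt d},
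$$
where the infimum is over all estimators based on $n$ observations, including randomized ones.

**Theorem 6.1 (The exponential factor is necessary).** *There is an absolute constant $L_0$ with the following property. For $L\ge L_0$ and $0<\eta\le e^{-L}$, there are $c,C>0$, depending on $(L,\eta)$, such that for all large $d$ and all $d^C\le n\le e^{cd}$,*
$$
e^{L/400}\,\eta\le\mathcal R_{n,d}(L,\eta)\le19e^{6L}\,\eta .
$$
*The upper bound is attained in polynomial time. The lower bound holds for every $n\le e^{cd}$.*

We use sinusoidal perturbations of the Gaussian law, as in Appendix E of Gao et al. (2024), and let their signs follow a random code. While the signs are hard to read, they have an exponentially small effect on the velocity. By the time they matter, a Lipschitz field can read them.

*Proof.* For the upper bound, apply Theorem 3.1 with $\varepsilon=\eta/2$ and $\alpha=\eta/20$. Replace $\widehat C$ by zero if $\|\widehat C\|_F>2\sqrt{2d}\,M$. This never increases the error and bounds it by $10\sqrt d$ on the failure event. We turn to the lower bound.

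*Step 1: The family.* Set
$$
\omega^2=\frac L{77}\ge1,\qquad\beta=\frac{\eta\,e^{\omega^2/4}}{4\omega}\le\frac12,\qquad m=\lceil(32\omega/\eta)^2\rceil,\qquad s=\lfloor d/m\rfloor .
$$
Group $sm$ coordinates into $s$ blocks of size $m$. For $\theta\in\{-1,1\}^s$, let $p_\theta$ have independent coordinates. Those in block $b$ have density
$$
\varphi(y)\{1+\theta_b\beta\sin(\omega y)\},
$$
where $\varphi$ is the standard normal density. The remaining coordinates are standard normal.

For a law $\pi$ on $\{-1,1\}^s$, let $p_\pi=\int p_\theta\,d\pi(\theta)$. Each $Y_i^2$ has the $\chi^2_1$ law. By Jensen's inequality,
$$
\mathbb Ee^{|Y|/(2\sqrt d)}\le e^{1/4}\,\mathbb Ee^{|Y|^2/(4d)}\le e^{1/4}\sqrt2\le2 ,
$$
so Assumption 1 holds with $M=2$.

*Step 2: A Lipschitz comparison field.* Put
$$
r_t^2=t^2+(1-t)^2,\qquad\omega_t=\frac{\omega t}{r_t^2}\le2\omega,\qquad\beta_t=\beta\exp\Big\{-\frac{\omega^2(1-t)^2}{2r_t^2}\Big\}.
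$$
Under $p_\theta$, a coordinate of $X_t$ in block $b$ has density $1+\theta_b\beta_t\sin(\omega_tx)$ relative to $N(0,r_t^2)$. Its velocity is $(2t-1)x/r_t^2+u_t(x,\theta_b)$, where
$$
u_t(x,\vartheta)=\frac{\omega(1-t)}{r_t^2}\cdot\frac{\vartheta\beta_t\cos(\omega_tx)}{1+\vartheta\beta_t\sin(\omega_tx)} .
$$
For $|\vartheta|\le1$, direct differentiation gives
$$
|u_t|\le4\omega\beta_t,\qquad|\partial_\vartheta u_t|\le8\omega\beta_t,\qquad|\partial_xu_t|\le12\omega^2 .
$$

For $t\ge1/2$, the mean of $\sin(\omega_tX_{t,i})$ in block $b$ is $\theta_b\beta_t\nu_t$, where $\nu_t=(1-e^{-2\omega_t^2r_t^2})/2\ge1/4$. Let $\widehat\theta_{t,b}(x)$ be the projection onto $[-1,1]$ of
$$
\frac1{m\beta_t\nu_t}\sum_{i\in b}\sin(\omega_tx_i).
$$
Then
$$
\mathbb E\{\widehat\theta_{t,b}(X_t)-\theta_b\}^2\le\frac{16}{m\beta_t^2},\qquad\operatorname{Lip}(\widehat\theta_t)\le\frac{8\omega}{\sqrt m\,\beta_t}.\tag{6.1}
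$$

Define $v(t,x)=(2t-1)x/r_t^2$ for $t<1/2$. For $t\ge1/2$, use the same formula and add $u_t(x_i,\widehat\theta_{t,b}(x))$ to each coordinate $i$ in block $b$. The Lipschitz constant of $v$ is at most
$$
1+12\omega^2+\sqrt m\cdot8\omega\beta_t\cdot\frac{8\omega}{\sqrt m\,\beta_t}\le77\omega^2=L .
$$

The velocity of $p_\pi$ is the conditional mean, given $X_t$, of the velocity of $p_\theta$. By Jensen's inequality, it suffices to compare $v$ with the latter. This gives
$$
\frac{\eta_v(t)}{\sqrt d}\le
\begin{cases}4\omega\beta e^{-\omega^2/4}=\eta,&t<1/2,\\[2pt]32\omega/\sqrt m\le\eta,&t\ge1/2.\end{cases}
$$
Hence $p_\pi\in\mathcal P_d(L,\eta)$ for every $\pi$.

*Step 3: A random code.* Let $\pi$ be the empirical measure of $n_1=\lceil e^{s/20}\rceil$ independent uniform sign vectors, and suppose that $n\le n_1/2$. Given an estimator $\widehat p$, let $\widehat\pi$ be its image under $\widehat\theta_1$.

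Condition on the indices of the codewords used to generate the data. The unused codewords carry $\pi$-mass at least $1/2$, and they are uniform and independent of $\widehat\pi$.

Fix $y\in\mathbb R^s$. If $|y-\theta|\le\sqrt s/2$, then $\theta$ differs from the sign vector of $y$ in at most $s/4$ places. For uniform $\theta$, Hoeffding's inequality bounds the probability of this event by $e^{-s/8}$. The expected $\widehat\pi$-mass within distance $\sqrt s/2$ of the unused codewords is therefore at most $n_1e^{-s/8}$, which is at most $1/4$ for large $d$. It follows that
$$
\mathbb E\,W_2(\widehat\pi,\pi)\ge\mathbb E\,W_1(\widehat\pi,\pi)\ge\Big(\frac12-\frac14\Big)\frac{\sqrt s}2=\frac{\sqrt s}8 .
$$

On the other hand, $m\beta^2\ge64e^{\omega^2/2}$, so (6.1) at $t=1$ gives
$$
W_2(\widehat\pi,\pi)\le\frac{8\omega}{\sqrt m\,\beta}\,W_2(\widehat p,p_\pi)+\frac{\sqrt s}{2}e^{-\omega^2/4}.
$$
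The last term is at most $\sqrt s/16$ when $L_0$ is large. Since $ms\ge d/4$ for large $d$,
$$
\mathbb E\,W_2(\widehat p,p_\pi)\ge\frac{\beta\sqrt d}{256\,\omega}=\frac{77\,e^{L/308}}{1024\,L}\,\eta\sqrt d\ge e^{L/400}\eta\sqrt d ,
$$
again for large $L_0$. The expectation includes the random code, so the bound holds for some fixed $\pi$. ∎

## 7. Related work

Inequality (1.1) and its time-dependent form appear in Albergo and Vanden-Eijnden (2023) and Benton, Deligiannidis and Doucet (2024). Nonparametric rates for flow and diffusion models are proved by Oko, Akiyama and Suzuki (2023), Gao et al. (2024), Fukumizu et al. (2025), and Stéphanovitch, Aamari and Levrard (2025). These results fix the dimension and assume exact empirical risk minimization. Chakraborty, Berthet and Bartlett (2026) and Yakovlev (2026) reduce the dependence on the ambient dimension through low-dimensional structure.

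Efficient algorithms are known for particular families, notably Gaussian mixtures (Chen, Kontonis and Shah, 2024; Gatmiry, Kelner and Lee, 2024). Bizeul and Klartag (2025) learn Lipschitz functions from polynomially many observations when the design is log-concave and admits good polynomial approximation. The preprint arXiv:2612.44755 establishes such approximation for all strongly log-concave laws.

The closest result for distributions that we know is Theorem 54 of arXiv:2612.27425. Under curvature bounds on the target, it builds a sampler from polynomial score fits. That theorem concerns a much finer accuracy than ours, and Theorem 3.1 does not imply it. Its argument uses regularity of the target itself, which we do not assume. Table 1 summarizes the comparison.

**Table 1.** Three Wasserstein guarantees. Logarithmic factors are omitted in the first row.

| Result | Target | Cost | $W_2$ error |
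|---|---|---|---|
| Gao et al. (2024), Theorem 3.1 | GCR$(r)$, fixed $d$ | $n$ observations, exact sieve search | $C_d\,n^{-r/(d+2r)}$ |
| arXiv:2612.27425, Theorem 54 | Curvature bounds | $d^{O(d^{1/3})}$ observations and operations | Any fixed constant |
| Theorem 3.1 | Tail bound on the norm | $d^{C(M,L,\varepsilon)}$ observations and operations | $\{18e^{6L}a_L(p)+\varepsilon\}\sqrt d$ |

The path in Section 2.2 is a time change of Eldan's (2013) stochastic localization. El Alaoui, Montanari and Sellke (2022) use Lipschitz approximations of its drift to sample a known Gibbs measure to accuracy $o(\sqrt d)$. In our setting neither the measure nor the approximation is known. Ghio et al. (2024) and Montanari and Vu (2025) study the failure of such samplers when denoising is computationally hard. Chen, Li, Li and Meka (2022) give cryptographic barriers for learning with neural generators.

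Several tools in Section 5 have clear precedents. Residuals orthogonal to a test class are the basis of multicalibration (Hébert-Johnson et al., 2018). Gollakota, Klivans and Kothari (2023) transfer polynomial inequalities by moment matching. Condition (5.3) is a directional analogue of the spectral outlier removal of Goel et al. (2024), and (2.3) is a matrix version of Huber's (1981) concomitant scale. Lemma 5.1 draws on holomorphic semigroups (Pisier, 1982) and on the conformal mapping method of Eskenazis and Ivanisvili (2020). We combine these tools along the innovations filtration to obtain the degree-independent constant in (5.13).

## 8. Conclusion and discussion

The existence of a Lipschitz field with small flow matching risk is enough to make a distribution learnable in time polynomial in the dimension. The error is $e^{O(L)}$ times the root excess risk of the best such field, plus any fixed per-coordinate tolerance. With subexponentially many observations, no estimator can improve this factor beyond the constant multiplying $L$.

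Three questions remain open. First, our exponent $C(M,L,\varepsilon)$ is large, and we do not know its optimal growth. Second, we do not know whether the guarantee can be achieved by an efficient algorithm that outputs a Lipschitz velocity. Third, for fixed $L$ the benchmark is not small for mixtures whose components are separated by order $\sqrt d$, since Lipschitz images of a Gaussian law are concentrated. Covering such mixtures without class labels requires a larger comparison class.
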